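# The price of an unknown disturbance set in predictive control of stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) guarantees state constraints only for a disturbance set that is fixed at design time. We study how much constraint violation is unavoidable when no such set is given. For open-loop stable linear systems with $n$ states, compact convex constraints and hard input bounds, we construct a controller that uses no disturbance set. Its cumulative squared violation over $T$ steps is bounded, up to constants, by an initial term, the cumulative squared distance of the disturbances to a set $\mathbb W$, and a price $P_n(T)$. The bound allows unbounded disturbances. It holds simultaneously for every set $\mathbb W$ that contains a prescribed small ball and that some causal controller, idle at the origin, could handle.

The price is constant for $n\le4$, at most of order $\log^2T$ for $n=5$, and of order $T^{(n-5)/(n-1)}$ for $n\ge6$. For $n\ge6$, an explicit system shows that this rate is optimal and that an infinite total violation can be unavoidable. Any positive margin makes the price finite. The controller is also input-to-state stable and nominally near-optimal.

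The general construction is not computationally practical, but a version for polytopes with a fixed template needs only quadratic programs. For contractive nonlinear systems with nonconvex constraints and $n\ge3$, the worst-case price is of order $T^{1-2/n}$.

## 1 Introduction

MPC is the standard tool for controlling systems with state and input constraints [2]. When disturbances are present, the designer has two options. A robust design guarantees the constraints, but only for a disturbance set specified beforehand [3]. A soft-constrained design needs no such set, but gives up the guarantee [4]. We ask whether a controller without a disturbance set can satisfy the constraints almost as well as the best robust controller designed with hindsight.

*Related work:* Köhler and Zeilinger [1] relax the initial state constraint of MPC for open-loop stable systems. They obtain input-to-state stability (ISS), near-optimal nominal performance, and a bound of the form

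$$\sum_k\|x(k)\|_{\mathbb X}^2\le c_1+c_2\sum_k\|w(k)\|_{\mathbb W}^2 ,\tag{1}$$

where $\|\cdot\|_{\mathcal A}$ is the distance to $\mathcal A$. In their main design $\mathbb W=\{0\}$, so the bound grows linearly under persistent disturbances, even if these could be fully rejected. In [1, App. B], $\mathbb W$ is a ball chosen by the user. No choice covers all cases, because the union of two sets that can each be handled may be impossible to handle (Example 1).

Several methods learn the disturbance set. The guarantees in [5, 6] are statistical. The safety filter in [7] is updated whenever a measurement invalidates the identified set. In online control, regret and violation bounds under adversarial disturbances are available for bounded disturbances and linear comparator policies [8, 9]. Finite mistake bounds for parametrized model classes are proved in [10]. We are not aware of a violation bound that holds against all disturbance sets and all causal controllers, or of a matching lower bound.

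The closest result in learning theory is [11], which bounds the total loss of realizable online regression by an entropy integral and finds a dimension threshold for Lipschitz functions. Our problem has three further requirements. The data may contain arbitrary outliers, each estimate must be realizable with the available inputs, and the state must follow when the estimate changes. Also, a lower bound for estimation does not give one for control, since a controller need not identify $\mathbb W$.

*Contribution:* For stable linear systems with compact convex constraints, we prove the following. The comparison is with all *tolerable* sets (Definition 1).

- One controller satisfies (1) for all tolerable sets at once. The term $c_1$ is independent of time for $n\le4$, and in any dimension if there is a margin. Otherwise it grows at most like $\log^2T$ for $n=5$ and $T^{(n-5)/(n-1)}$ for $n\ge6$ (Theorem 2).
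- The same controller is exponentially ISS and nominally near-optimal (Theorem 1).
- For $n\ge6$, the dependence on $T$ and on the margin is optimal in the worst case, even if all constraints are Euclidean balls (Theorem 3).

Whether the price is finite for $n=5$ remains open.

The idea of planning from a projected state, and letting open-loop stability absorb the projection error, is taken from [1]. Our estimator is a regularized leader [12], with a regularizer built by chaining (cf. [13]). The key step is to estimate the disturbance set *together with* an invariant set, as a single point of a convex set.

*Outline:* Sections 2 and 3 give the setup and the controller, and Section 4 analyses the closed loop. Section 5 proves the lower bound. Section 6 treats polytopes, and Appendix A treats nonlinear systems.

*Notation:* The Euclidean unit ball and sphere are $\mathbb B$ and $\mathbb S$. Sums of sets are Minkowski sums. The symbol $C_n$ denotes constants that depend only on $n$. The support function of a nonempty compact convex set is $h_C(p)=\max_{x\in C}p^\top x$.

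We use the following standard facts [14]. Support functions are additive in the set, and inclusions correspond to inequalities. The Hausdorff distance is $d_{\rm H}(C,C')=\max_{\mathbb S}|h_C-h_{C'}|$, and

$$\|x\|_C=\max_{p\in\mathbb B}\big(p^\top x-h_C(p)\big).\tag{2}$$

Every finite, convex, positively homogeneous function is a support function, and its gradients belong to the corresponding set.

## 2 Problem setup

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=x_0,$$

with measured state $x(k)\in\mathbb R^n$, hard input constraint $u(k)\in\mathbb U$, and arbitrary disturbances $w(k)\in\mathbb R^n$. The state should stay in $\mathbb X$. The stage cost is $\ell(x,u)=x^\top Qx+u^\top Q_uu$ with $Q\succeq qI$, $q>0$, and $Q_u\succeq0$. A *causal controller* chooses $u(k)\in\mathbb U$ as any function of $x(0),\dots,x(k)$.

**Assumption 1** (Stability and convexity). The spectral norm satisfies $\|A\|\le\rho<1$. The sets $\mathbb U,\mathbb X$ are compact and convex, $0\in\mathbb U$, and $r_{\mathbb X}\mathbb B\subseteq\mathbb X\subseteq R\mathbb B$ with $r_{\mathbb X}>0$.

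Every Schur matrix satisfies the norm condition after a change of coordinates. We fix a design parameter $\eta\in(0,1)$, which may be arbitrarily small, and set $r:=\eta(1-\rho)r_{\mathbb X}$.

**Definition 1** (Tolerable set). A set $\mathbb W\supseteq r\mathbb B$ is *tolerable* if some causal controller, started at $x(0)=0$ with $u(0)=0$, ensures $x(k)\in\mathbb X$ for all $k$ and all disturbance sequences in $\mathbb W$.

The controller in this definition may depend on $\mathbb W$, be nonlinear, and have unlimited memory.

**Definition 2** (Tube). A *tube* is a pair $\tau=(Z,W)$ of compact convex sets such that, with $K:=Z+W$,

$$0\in Z,\qquad r\mathbb B\subseteq W,\qquad K\subseteq\mathbb X,\qquad AK\subseteq Z+(-B\mathbb U).\tag{3}$$

The set of all tubes is $\mathcal T$, with metric $d(\tau,\tau')=\max\{d_{\rm H}(Z,Z'),d_{\rm H}(W,W')\}$.

Thus, from each state in $K$, some input moves the undisturbed successor into $Z$. This is the classical robust invariance condition [15]. We identify a tube with its pair of support functions, so that $d$ is the sup-norm distance.

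Let $\mathbb X_\infty$ be the compact convex set of states from which the constraints can be kept forever when $w\equiv0$. Our initial tube $\tau_\circ$ is

$$Z_\circ=(1-\eta)\mathbb X_\infty+\eta\rho r_{\mathbb X}\mathbb B,\qquad W_\circ=r\mathbb B,\qquad K_\circ=(1-\eta)\mathbb X_\infty+\eta r_{\mathbb X}\mathbb B .$$

**Lemma 1.** Let Assumption 1 hold. Then $\mathcal T$ is convex and compact, and it contains $\tau_\circ$. A set $\mathbb W\supseteq r\mathbb B$ is tolerable if and only if $\mathbb W\subseteq W$ for some tube $(Z,W)$.

*Proof.* Conditions (3) are preserved under convex combinations and Hausdorff limits. Since $0\in Z\cap W$, both sets lie in $K\subseteq R\mathbb B$, so Blaschke's selection theorem gives compactness. The pair $\tau_\circ$ satisfies (3) because $A\mathbb X_\infty\subseteq\mathbb X_\infty+(-B\mathbb U)$, $\|A\|\le\rho$ and $0\in\mathbb U$.

Given a tube, choose inputs with $Ax+Bu\in Z$, starting with $u(0)=0$. The state then stays in $K$ for all disturbances in $W$.

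Conversely, let $\mathbb W$ be tolerable. Let $Y$ collect all values of $Ax(k)+Bu(k)$ that can occur under its controller, so that $0\in Y$. By causality, any $w\in\mathbb W$ may follow any such value. Hence $Y+\mathbb W\subseteq\mathbb X$ and $A(Y+\mathbb W)\subseteq Y+(-B\mathbb U)$. The closed convex hulls of $Y$ and $\mathbb W$ therefore form a tube. $\square$

**Example 1** (No largest tolerable set). Let $n=1$, $A=-1/2$, $B=1$, $\mathbb U=[-4,4]$ and $\mathbb X=[-10,10]$. Then $([-1,0],[-7,10])$ is a tube, and so is its mirror image. The union $[-10,10]$ of the two disturbance sets would force $Z=\{0\}$, which violates the last condition in (3).

## 3 Proposed formulation

The controller consists of a nominal MPC inside the current tube and an estimator that moves the tube.

*MPC for a given tube:* Let $g_K(x)=\min\{g\ge0:x\in gK\}$, $\kappa=R/(R+r)$, and $M=\max_{\mathbb X\times\mathbb U}\ell/(1-\kappa^2)$. For a horizon $N\ge1$ and a state $y\in K$, define

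$$\begin{aligned}V_\tau(y)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ &\sum_{j=0}^{N-1}\ell(y_j,u_j)+Mg_K(y_N)^2\\ \text{s.t. }\ &y_0=y,\quad y_{j+1}=Ay_j+Bu_j\in Z .\end{aligned}\tag{4}$$

**Lemma 2.** Let Assumption 1 hold. For every tube and every $y\in K$, Problem (4) is feasible. The function $V_\tau$ is convex on $K$, and a first optimal input $u$ satisfies

$$q\|y\|^2\le V_\tau(y)\le M\min\{1,\|y\|^2/r^2\},\qquad V_\tau(Ay+Bu)\le V_\tau(y)-\ell(y,u).\tag{5}$$

*Proof.* Write $y=gy'$ with $g=g_K(y)\le1$ and $y'\in K$. Choose $u'\in\mathbb U$ with $z'=Ay'+Bu'\in Z$. The input $gu'\in\mathbb U$ moves $y$ to $gz'\in Z$. Since $(1+r/R)z'\in Z+r\mathbb B\subseteq K$, we have $g_K(gz')\le\kappa g$. Therefore

$$\ell(y,gu')+Mg_K(gz')^2\le Mg_K(y)^2 .$$

Iterating this step gives feasibility and $V_\tau\le Mg_K^2$. The upper bound in (5) follows from $r\mathbb B\subseteq K$. Appending the step to a shifted optimal sequence gives the decrease. The lower bound and convexity are immediate. $\square$

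*Tube estimation:* The estimator needs a bounded regularizer that is strongly convex with respect to the Hausdorff distance.

**Definition 3** (Tube family). A *family with budget* $\beta$ consists of a compact convex set $\Theta$, a continuous affine map $\theta\mapsto\tau_\theta=(Z_\theta,W_\theta)\in\mathcal T$, and a continuous function $\Psi:\Theta\to[0,\beta]$. We require that $\Psi$ vanishes at some $\theta$ with $\tau_\theta=\tau_\circ$, and that

$$\Psi((1-s)\theta+s\theta')\le(1-s)\Psi(\theta)+s\Psi(\theta')-s(1-s)\,d(\tau_\theta,\tau_{\theta'})^2\tag{6}$$

for all $\theta,\theta'\in\Theta$ and $s\in[0,1]$.

Set $\alpha=\max\{n-1,1\}/2$. We use two published results.

- For $\varepsilon\in(0,R]$, the nonempty compact convex subsets of $R\mathbb B$ can be covered by $\exp(C_n(R/\varepsilon)^\alpha)$ Hausdorff balls of radius $\varepsilon$ [16]. The case $n=1$ is elementary.
- For $1<a\le2$, the function $\|\cdot\|_a^2$ satisfies (6) with $(a-1)\|\theta-\theta'\|_a^2$ in place of $d^2$ [17].

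**Lemma 3.** Let Assumption 1 hold. There is a constant $c_n$, depending only on $n$, with the following property. For $J\in\{0,1,\dots,\infty\}$, let

$$\beta_J=c_nR^2\Big(\sum_{j=1}^J2^{j(\alpha/2-1)}\Big)^2 .$$

If $\beta_J<\infty$, there is a family $\mathcal F_J$ with budget $\beta_J$ such that every tube is within distance $R2^{-J}$ of some $\tau_\theta$. In particular, $\beta_\infty<\infty$ for $n\le4$.

*Proof.* **Part I (parametrization).** Let $\mathcal T_0=\{\tau_\circ\}$. This is an $R$-net of $\mathcal T$, because all support functions involved take values in $[0,R]$ on $\mathbb S$. For $j\ge1$, choose an $R2^{-j}$-net $\mathcal T_j\subseteq\mathcal T$ with $\log|\mathcal T_j|\le H_j:=C_n2^{j\alpha}$, where $C_n\ge1$. Give each $v\in\mathcal T_j$ a parent $\pi_j(v)\in\mathcal T_{j-1}$ at distance at most $\varepsilon_j:=R2^{1-j}$.

For $\theta=(\theta_j)_{j=1}^J$ with $\theta_j\in\mathbb R^{\mathcal T_j}$ and $\|\theta_j\|_1\le1$, define the pair of functions

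$$\tau_\theta=\tau_\circ+\sum_{j=1}^J\sum_{v\in\mathcal T_j}\theta_j(v)\,\big(v-\pi_j(v)\big).$$

Let $\Theta$ be the set of such $\theta$ with $\tau_\theta\in\mathcal T$. The series converges uniformly, so $\Theta$ is compact in the product topology. It is convex by Lemma 1.

By telescoping along parents, the image of $\Theta$ contains every net $\mathcal T_j$ with $j\le J$. This proves the approximation property. For $J=\infty$, the image is closed and dense, and hence equals $\mathcal T$.

**Part II (regularizer).** Put $a_j=1+1/H_j$ and $S=\sum_{j=1}^J\varepsilon_j\sqrt{H_j}$, and define

$$\Psi(\theta)=9S\sum_{j=1}^J\varepsilon_j\sqrt{H_j}\,\|\theta_j\|_{a_j}^2 .$$

Then $\Psi$ is continuous, $\Psi(0)=0$, and $\Psi\le9S^2$, which equals $\beta_J$ for a suitable $c_n$.

Hölder's inequality gives $\|\cdot\|_1\le|\mathcal T_j|^{1/(H_j+1)}\|\cdot\|_{a_j}\le3\|\cdot\|_{a_j}$. Thus the convexity gap of $\Psi$ is at least $s(1-s)$ times

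$$S\sum_j\frac{\varepsilon_j}{\sqrt{H_j}}\|\theta_j-\theta_j'\|_1^2\ \ge\ \Big(\sum_j\varepsilon_j\|\theta_j-\theta'_j\|_1\Big)^2\ \ge\ d(\tau_\theta,\tau_{\theta'})^2 ,$$

where the first step is the Cauchy–Schwarz inequality. $\square$

**Algorithm 1.** The controller runs in stages $i=0,1,\dots$, with $k_0=0$. Stage $i$ has budget $b_i=2^iR^2$ and uses the family $\mathcal F_J$ with the largest $J$ such that $\beta_J\le b_i$. It begins at time $k_i$ with $\tau(k_i)=\tau_\circ$. At each time $k$ of stage $i$:

1. Let $\bar x(k)$ be the Euclidean projection of $x(k)$ onto $K(k)=Z(k)+W(k)$. Solve (4) for $\tau(k)$ and $y=\bar x(k)$, and apply the first input.
2. Measure $x(k+1)$, recover $w(k)$, and minimize over $\Theta$ the function
$$F_{k+1}(\theta)=\Psi(\theta)+\sum_{j=k_i}^{k}\|w(j)\|_{W_\theta}^2 .$$
3. If the minimum is at most $2b_i$, let $\tau(k+1)$ be the tube of a minimizer. Otherwise the stage ends, and $k_{i+1}=k+1$.

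**Remark 1** (Complexity). Step 2 is a convex problem by (2), but its dimension is very large and can be infinite. Algorithm 1 serves to show what is achievable. Section 6 gives an implementable version for a restricted class of tubes.

## 4 Closed-loop theoretical analysis

We first bound the projection error. We then establish stability and performance (Theorem 1), followed by the main result on constraint violation (Theorem 2).

### 4.1 Projection error

Let $e(k)=\|x(k)\|_{K(k)}$, so that $\|x(k)\|_{\mathbb X}\le e(k)$. Within a stage, let $\Delta(k)=\min F_{k+1}-\min F_k$, where $F_{k_i}=\Psi$. Let $\xi(k)=\sqrt{2\Delta(k)}$, increased by $R$ if the stage ends at step $k$.

**Lemma 4.** Let Assumption 1 hold. Then $0\le\Delta(k)\le\|w(k)\|_{W(k)}^2$, and

$$e(k+1)\le\rho e(k)+\xi(k).\tag{7}$$

If $\|w(k)\|\le r$, the stage continues and $\tau(k+1)=\tau(k)$.

*Proof.* The function $F_k$ also satisfies (6), and $\tau(k)$ is the tube of one of its minimizers. Applying (6) at this minimizer and letting $s\to0$ gives

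$$F_k(\theta)\ge\min F_k+d(\tau_\theta,\tau(k))^2 .$$

Let $\tau'=(Z',W')$ be the tube found in Step 2. Evaluating $F_{k+1}$ at the new and the old minimizer yields

$$d(\tau',\tau(k))^2+\|w(k)\|_{W'}^2\le\Delta(k)\le\|w(k)\|^2_{W(k)} .\tag{8}$$

If $\|w(k)\|\le r$, the right-hand side vanishes, which proves the last claim.

With $z(k)=A\bar x(k)+Bu(k)\in Z(k)$, we have

$$x(k+1)=z(k)+A(x(k)-\bar x(k))+w(k).\tag{9}$$

Hence

$$\|x(k+1)\|_{Z'+W'}\le d(\tau',\tau(k))+\rho e(k)+\|w(k)\|_{W'}\le\rho e(k)+\sqrt{2\Delta(k)} .$$

Replacing $Z'+W'\subseteq R\mathbb B$ by $K_\circ\ni0$ adds at most $R$. $\square$

By convexity of the square, (7) implies $e(k+1)^2\le\rho e(k)^2+\xi(k)^2/(1-\rho)$. Summing gives

$$\sum_{k=0}^{T}e(k)^2\le\frac{e(0)^2}{1-\rho}+\frac1{(1-\rho)^2}\sum_{k=0}^{T-1}\xi(k)^2 .\tag{10}$$

### 4.2 Input-to-state stability and performance

Let $V_\infty$ be the optimal infinite-horizon cost subject to $\mathbb X$ and $\mathbb U$ when $w\equiv0$.

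**Theorem 1.** Let Assumption 1 hold. For any $N\ge1$, Algorithm 1 has the following properties.

(a) There are $c>0$ and $\lambda\in(0,1)$ such that, for all $x_0$, all disturbances and all $k\ge k'\ge0$,
$$\|x(k)\|^2\le c\lambda^{k-k'}\|x(k')\|^2+c\sum_{j=k'}^{k-1}\lambda^{k-1-j}\|w(j)\|^2 .$$

(b) For each $\epsilon>0$ there is $c_\epsilon$ such that, for all $x_0\in K_\circ$, all disturbances and all $T$,
$$\sum_{k=0}^{T-1}\ell(x(k),u(k))\le(1+\epsilon)V_{\tau_\circ}(x_0)+c_\epsilon\sum_{k=0}^{T-1}\|w(k)\|^2 .$$

(c) Let $w\equiv0$ and $\epsilon>0$, and let $x_0$ be an interior point of $\{V_\infty<\infty\}$. If $\eta$ is small enough and then $N$ is large enough, the constraints hold at all times and the total cost is at most $V_\infty(x_0)+\epsilon$.

The constants in (a) and (b) depend on $\eta$.

*Proof.* Write $V(k)=V_{\tau(k)}(\bar x(k))$. We drop the argument $k$ where possible, and set $s=e+\|w\|$.

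**Part I.** We show that

$$V(k+1)\le V_{\tau}(z)+\frac{4M}{r^2}\,s\,(\|z\|+s).\tag{11}$$

For $s>r$, this follows from $V(k+1)\le M$.

For $s\le r$, the tube does not change. By (9), $x(k+1)=z+v$ with $\|v\|\le s$. This point lies in $K$ and thus equals $\bar x(k+1)$. Assume $v\ne0$, and put $t=\min\{r,\|z\|+\|v\|\}\ge\|v\|$. The point $y=z+tv/\|v\|$ lies in $K$, and (5) gives $V_\tau(y)\le4Mt^2/r^2$. By convexity,

$$V_\tau(z+v)\le V_\tau(z)+\frac{\|v\|}{t}V_\tau(y),$$

which proves (11).

**Part II.** By (5), $q\|z\|^2\le V_\tau(z)\le M\ell(\bar x,u)/(qr^2)$. For any $\epsilon'\in(0,1)$, Young's inequality applied to (11), together with (5), gives a constant $c'$ with

$$V(k+1)\le V(k)-(1-\epsilon')\ell(\bar x,u)+c'(e^2+\|w\|^2).$$

A stage ends only if $\|w\|>r$. Hence $\xi\le(\sqrt2+R/r)\|w\|$, and $e(k+1)^2\le\rho e^2+c''\|w\|^2$ for some $c''$. Also,

$$\ell(x,u)\le(1+\epsilon')\ell(\bar x,u)+(1+1/\epsilon')\|Q\|e^2 .$$

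For $\mu$ large enough, $\Phi(k)=V(k)+\mu e(k)^2$ therefore satisfies

$$\Phi(k+1)\le\Phi(k)-\frac{1-\epsilon'}{1+\epsilon'}\,\ell(x,u)+c'''\|w\|^2 .\tag{12}$$

Since $K$ is convex and contains the origin, $\max\{\|\bar x\|,e\}\le\|x\|\le\|\bar x\|+e$. By (5), $\Phi$ lies between two positive multiples of $\|x\|^2$, uniformly over all tubes. Thus (12) gives $\Phi(k+1)\le\lambda\Phi(k)+c'''\|w\|^2$ with $\lambda<1$, which proves (a). Summing (12) with $e(0)=0$ proves (b).

**Part III.** If $w\equiv0$ and $x_0\in K_\circ$, the tube remains $\tau_\circ$ and the state remains in $K_\circ$. By (5), the total cost is at most $V_{\tau_\circ}(x_0)$.

The convex function $V_\infty$ is continuous at $x_0$. For small $\eta$, there is thus a feasible trajectory from $x_0/(1-\eta)$ with cost at most $V_\infty(x_0)+\epsilon/2$. It stays in $\mathbb X_\infty$ and tends to zero. Scaled by $1-\eta$, it starts at $x_0$ and stays in $Z_\circ\subseteq K_\circ$. It is then feasible for (4), and its terminal cost tends to zero as $N\to\infty$. This proves (c). $\square$

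Property (a) holds from any time $k'$, whatever has been learned. In particular, the state returns to the origin whenever the disturbances vanish.

### 4.3 Constraint satisfaction

For $T\ge1$, define

$$P_n(T)=\begin{cases}1,&n\le4,\\ \log^2(2T),&n=5,\\ T^{(n-5)/(n-1)},&n\ge6.\end{cases}$$

**Theorem 2.** Let Assumption 1 hold. Let $\delta\ge0$, and let $\mathbb W$ be any set such that $\mathbb W+\delta\mathbb B$ is tolerable. For all $x_0\in\mathbb R^n$, all disturbances $w(k)\in\mathbb R^n$ and all $T\ge1$, Algorithm 1 satisfies

$$\sum_{k=0}^{T}\|x(k)\|_{\mathbb X}^2\le\frac{\|x_0\|_{K_\circ}^2}{1-\rho}+\frac{1}{(1-\rho)^2}\Big(C_nR^2P_n(T_\delta)+180\sum_{k=0}^{T-1}\|w(k)\|_{\mathbb W}^2\Big).\tag{13}$$

Here $T_\delta=\min\{T,(R/\delta)^\alpha\}$ for $\delta>0$, and $T_0=T$. The algorithm does not depend on $\mathbb W$, $\delta$ or $T$.

*Proof.* **Part I (comparison tube).** Choose $J=\infty$ for $n\le4$, and $J=\lceil\alpha^{-1}\log_2T_\delta\rceil$ otherwise. Put $\zeta=\max\{R2^{-J}-\delta,0\}$.

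If $n\le4$ or $T_\delta<T$, then $\zeta=0$. Otherwise $T\zeta^2\le R^2T^{1-2/\alpha}$. Together with the formula for $\beta_J$, this gives

$$R^2+\beta_J+T\zeta^2\le C_nR^2P_n(T_\delta).\tag{14}$$

Here $T_\delta\ge1$, because $\delta\le R$.

By Lemma 1, some tube has $W\supseteq\mathbb W+\delta\mathbb B$. Every family $\mathcal F_{J'}$ with $J'\ge J$ contains a tube $\tau_{\theta^*}$ within distance $R2^{-J}$ of it. For $\tilde w\in\mathbb W$ and $p\in\mathbb S$, we then have

$$p^\top\tilde w+\delta\le h_W(p)\le h_{W_{\theta^*}}(p)+R2^{-J}.$$

By (2), it follows that

$$\|w\|_{W_{\theta^*}}\le\|w\|_{\mathbb W}+\zeta\qquad\text{for all }w\in\mathbb R^n.\tag{15}$$

**Part II (sum over stages).** Let the steps $k<T$ belong to stages $0,\dots,I$. Let $m_i$ and $\Lambda_i$ be the sums of $\Delta(k)$ and of $(\|w(k)\|_{\mathbb W}+\zeta)^2$ over those steps in stage $i$. Let $\Lambda=\sum_i\Lambda_i$.

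Before the last of these steps, the minimum in stage $i$ is at most $2b_i$. The last step adds at most $\|w\|^2\le(R+\|w\|_{\mathbb W})^2\le2b_i+2\Lambda_i$. Thus $m_i\le4b_i+2\Lambda_i$, and

$$\sum_{k<T}\Delta(k)\le8b_I+2\Lambda .$$

Suppose that $I\ge1$ and $b_{I-1}\ge\beta_J$. Then stage $I-1$ has ended, and its family contains a point $\theta^*$ satisfying (15). Hence

$$2b_{I-1}<m_{I-1}\le\Psi(\theta^*)+\Lambda_{I-1}\le b_{I-1}+\Lambda .$$

In all cases, therefore, $b_I\le\max\{R^2,2\beta_J,2\Lambda\}$. We conclude that

$$\sum_{k<T}\Delta(k)\le8R^2+16\beta_J+18\Lambda .\tag{16}$$

**Part III (violation).** Each stage that has ended satisfies $m_i>2R^2$. Since $(\sqrt{2\Delta}+R)^2\le4\Delta+2R^2$, we obtain $\sum_{k<T}\xi(k)^2\le5\sum_{k<T}\Delta(k)$. Also,

$$\Lambda\le2T\zeta^2+2\sum_{k<T}\|w(k)\|_{\mathbb W}^2 .$$

Inserting these bounds, (14) and (16) into (10) proves (13). $\square$

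Suppose that the disturbances remain in an unknown tolerable set, apart from outliers of finite energy. For $n\le4$, the total squared violation over all time is then finite. The same holds in any dimension if $\delta>0$.

For identically distributed disturbances with finite second moment, (13) bounds the long-run mean squared violation by

$$\frac{180}{(1-\rho)^2}\inf_{\mathbb W\text{ tolerable}}\mathbb E\|w\|_{\mathbb W}^2 .$$

**Remark 2** (Safety filter). The proof of Theorem 2 uses only that $u(k)\in\mathbb U$ and $A\bar x(k)+Bu(k)\in Z(k)$. It therefore covers any rule that selects such inputs, and in that form it also holds for $\eta=r=0$. The ball $r\mathbb B$ is needed only for Problem (4) and Theorem 1.

## 5 A matching lower bound

Consider the system

$$x(k+1)=-\tfrac12x(k)+u(k)+w(k),\qquad\mathbb U=4\mathbb B,\quad\mathbb X=10\mathbb B,\quad x_0=0.\tag{17}$$

Assumption 1 holds with $\rho=1/2$ and $r_{\mathbb X}=R=10$, so $r<5$.

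**Theorem 3.** Let $n\ge6$. There are $c,T^*,\delta^*>0$ such that the following holds for every causal controller of (17).

(a) For each $T\ge T^*$, some disturbance sequence in a tolerable set gives $\sum_{k=0}^{T}\|x(k)\|_{\mathbb X}^2\ge cT^{(n-5)/(n-1)}$.

(b) For each $\delta\in(0,\delta^*]$, some sequence in a set $\mathbb W$ with $\mathbb W+\delta\mathbb B$ tolerable gives $\sum_{k=0}^\infty\|x(k)\|_{\mathbb X}^2\ge c\delta^{-(n-5)/2}$.

(c) Some sequence in a tolerable set gives $\sum_{k=0}^\infty\|x(k)\|_{\mathbb X}^2=\infty$.

The proof hides one sign in each of about $\varepsilon^{1-n}$ spherical caps. The disturbances drive the state to each cap in turn, where the controller must guess the sign. Each wrong guess costs a squared violation of order $\varepsilon^4$.

*Proof.* **Part I (a family of tubes).** Fix a smooth function $\varphi:\mathbb R^n\to[0,1]$ that equals one on $\frac12\mathbb B$ and vanishes outside $\mathbb B$. Let $\gamma\in(0,\frac12)$ be a small constant. Given $\varepsilon\in(0,1]$, orthonormal vectors $\nu,\omega$ and a sign $\sigma$, put

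$$t=\gamma\varepsilon,\qquad a=2\gamma\varepsilon^2,\qquad v=a\nu+\sigma t\omega .$$

A *bump* is the function $p\mapsto(v^\top p)\,\varphi((p-\nu)/\varepsilon)$ on $\mathbb S$. It is supported in the cap $\|p-\nu\|\le\varepsilon$. There $\nu^\top p\ge\frac12$ and $|\omega^\top p|\le\varepsilon$, so $0\le v^\top p\le3\gamma\varepsilon^2$. Since $\|v\|\le3\gamma\varepsilon$, its $C^2$ norm is at most $C_n\gamma$, uniformly in $\varepsilon$.

Let $\chi$ be a finite sum of bumps whose caps are disjoint and lie in a fixed open hemisphere. Define

$$h_Z(p)=1-\chi(p),\qquad h_W(p)=9+\chi(p)-2\chi(-p),\qquad p\in\mathbb S,$$

and extend both functions to be positively homogeneous. On $\mathbb S$, the Hessian of $\|p\|$ is the identity on $p^\perp$. The Hessian of the extension of $\chi$ annihilates $p$ and has norm at most $C_n\gamma$. We can therefore fix $\gamma$, depending only on $n$, so that both extensions are convex, with $h_Z\ge0$ and $h_W\ge8$ on $\mathbb S$.

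These functions are thus support functions of sets $Z,W$. For $p\in\mathbb S$,

$$h_K(p)=10-2\chi(-p)\le10,\qquad h_{AK}(p)=\tfrac12h_K(-p)=h_Z(p)+4 .$$

Hence $(Z,W)$ is a tube for every choice of signs.

Consider one bump and a unit vector $p$ with $\|p-\nu\|<\varepsilon/2$. The gradients of $h_W$ at $p$ and at $-p$ are $v+9p$ and $2v-9p$, so both points lie in $W$. Choosing $p$ in each case to cancel the $\omega$-component shows that $W$ contains

$$w^+=\big(a+\sqrt{81-t^2}\big)\nu,\qquad w^-=\big(2a-\sqrt{81-4t^2}\big)\nu .$$

These two points do not depend on $\sigma$. The set $W$ also contains

$$\hat w_\sigma=v+9p_\sigma,\qquad p_\sigma=\frac{\nu+\sigma t\omega}{\sqrt{1+t^2}} .$$

**Part II (the disturbance sequence).** Fix a nonempty open subset $\mathcal O$ of the hemisphere. In Parts II and III, the constants $c,C>0$ depend only on $n$ and $\mathcal O$. We allow any initial state with $\|x(0)\|\le28$.

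For small $\varepsilon$, traverse a cubic grid in a chart of $\mathcal O$ from neighbour to neighbour. This gives centres $\nu_1,\dots,\nu_G$ of disjoint $\varepsilon$-caps in $\mathcal O$, with

$$c\varepsilon^{1-n}\le G\le C\varepsilon^{1-n},\qquad\|\nu_i-\nu_j\|\le C\varepsilon|i-j| .$$

Choose unit vectors $\omega_i\perp\nu_i$. For $i=1,\dots,G$, apply the following block of $2L+2$ disturbances, built from the $i$-th bump:

$$\underbrace{w^-,w^+,\dots,w^-,w^+}_{L\text{ pairs}},\ w^-,\ \hat w_\sigma .$$

At the last step of the block, the controller first fixes $z=-x/2+u$. We then choose $\sigma$ with $\sigma\omega_i^\top z\ge0$. This is possible because no earlier disturbance depends on that sign. By Part I, all the disturbances lie in one tolerable set.

**Part III (forced violation).** Fix $i$, and let $D(k)=10-(-1)^k\nu_i^\top x(k)$. For every admissible input,

$$D(k+1)\le\tfrac12D(k)+9+(-1)^k\nu_i^\top w(k).\tag{18}$$

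In a block $j<i$, we have $(-1)^{k+1}w(k)=s\nu_j+s'\omega_j$ with $|s-9|\le C\varepsilon^2$ and $|s'|\le C\varepsilon$. Moreover,

$$\nu_i^\top\nu_j=1-\tfrac12\|\nu_i-\nu_j\|^2,\qquad|\nu_i^\top\omega_j|\le\|\nu_i-\nu_j\| .$$

Hence the term $9+(-1)^k\nu_i^\top w(k)$ is at most $C\varepsilon^2(i-j)^2$ throughout block $j$. At the start of block $i$, (18) gives

$$D\le38\cdot2^{1-i}+C\varepsilon^2\sum_{l\ge1}2^{-l}l^2 ,$$

with $C$ independent of $L$. For $i>G/2$ and small $\varepsilon$, this is at most $C\varepsilon^2$. Fix $L$ so that $4^{-L-1}C\le\gamma^2/15$.

Within block $i$, we use $\sqrt{81-y}\ge9-y/9$ for $y\in[0,81]$. The term $9+(-1)^k\nu_i^\top w(k)$ is at most $2a+4t^2/9$ for $w^-$, and at most $-a+t^2/9$ for $w^+$. Each pair therefore gives $D(k+2)\le D(k)/4+t^2/3$. After the $L$ pairs and the final $w^-$,

$$D\le2a+\tfrac23t^2+\tfrac2{15}t^2 .$$

This time is odd, so $\nu_i^\top z\ge1-D/2\ge1-a-\frac25t^2$. The next state $x^+=z+\hat w_\sigma$ satisfies

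$$p_\sigma^\top x^+=9+\frac{\nu_i^\top z+\sigma t\,\omega_i^\top z+a+t^2}{\sqrt{1+t^2}}\ge9+\frac{1+\frac35t^2}{1+\frac12t^2}\ge10+\frac{t^2}{15}.$$

Thus at least $G/2$ blocks end with a violation of at least $t^2/15$. Within at most $C\varepsilon^{1-n}$ steps,

$$\sum_k\|x(k)\|_{\mathbb X}^2\ge c\,\varepsilon^{5-n}.\tag{19}$$

**Part IV (conclusions).** For (a), fix $\mathcal O$ and take $\varepsilon$ proportional to $T^{-1/(n-1)}$, so that all blocks fit into $T$ steps. Pad the sequence with zeros and use (19).

For (b), choose $\varepsilon$ with $t^2=75\delta$, and multiply all disturbances by $1-\delta/8$. They then lie in $\mathbb W=(1-\delta/8)W$. Since $8\mathbb B\subseteq\mathbb W+\delta\mathbb B\subseteq W$, the set $\mathbb W+\delta\mathbb B$ is tolerable.

Select the signs using an auxiliary trajectory driven by the same inputs and the unscaled disturbances. Part III applies to this trajectory. The true state differs from it by at most $2\cdot10\,\delta/8=t^2/30$, so (19) remains valid with a smaller constant.

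For (c), repeat Parts II and III on pairwise disjoint open sets $\mathcal O_1,\mathcal O_2,\dots$ of the hemisphere. The state stays in $28\mathbb B$, because $\|u+w\|\le14$. By (19), scales $\varepsilon_l\to0$ can be chosen so that each repetition contributes at least one. The partial sums of the bumps converge uniformly. By Lemma 1, their tubes converge to a tube whose set $W$ contains all the disturbances used. $\square$

**Remark 3** (Randomization). Independent fair signs satisfy $\sigma\omega_i^\top z\ge0$ with probability at least $1/2$, and the bounds on $D$ hold for all signs. Hence (a) also holds in expectation for randomized controllers.

## 6 Polytopic tubes and quadratic programs

A finite price can be obtained in any dimension by restricting the comparison to a template. Let $\mathbb X,\mathbb U$ be polytopes, and let $\mathcal P(y)=\{x:Hx\le y\}$, where $H$ has unit rows.

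We use a configuration constraint [18]. This is a polyhedral cone $\mathbb Y$, together with finitely many matrices $E_l$, such that $\mathcal P(y)=\operatorname{conv}_l\{E_ly\}$ for all $y\in\mathbb Y$. For $y,y'\in\mathbb Y$, the two representations give

$$\mathcal P(y+y')=\mathcal P(y)+\mathcal P(y'),\qquad d_{\rm H}(\mathcal P(y),\mathcal P(y'))\le L_E\|y-y'\|,$$

with $L_E=\max_l\|E_l\|$.

Let $\Theta$ be the set of $\theta=(y,y')\in\mathbb Y^2$ for which $\tau_\theta=(\mathcal P(y),\mathcal P(y'))$ is a tube. With auxiliary variables $u_l\in\mathbb U$, it is described by the linear conditions

$$y\ge0,\quad y'\ge r\mathbf 1,\quad E_l(y+y')\in\mathbb X,\quad H\big(AE_l(y+y')+Bu_l\big)\le y .$$

Starting from any $\theta(0)\in\Theta$, replace Steps 2 and 3 of Algorithm 1 by

$$\theta(k+1)=\arg\min_{\theta\in\Theta}\ L_E^2\|\theta-\theta(k)\|^2+\|w(k)\|_{W_\theta}^2 .\tag{20}$$

This is an update of passive-aggressive type [19]. The projection, Problem (4) and Problem (20) are all convex quadratic programs of fixed size.

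**Theorem 4.** Let Assumption 1 hold in this polytopic setting. The controller satisfies Theorem 1(a) and (b), with $\tau_{\theta(0)}$ in place of $\tau_\circ$. For all $\theta^*\in\Theta$, all initial states, all disturbances and all $T$,

$$\sum_{k=0}^T\|x(k)\|_{\mathbb X}^2\le\frac{e(0)^2}{1-\rho}+\frac2{(1-\rho)^2}\Big(L_E^2\|\theta^*-\theta(0)\|^2+\sum_{k=0}^{T-1}\|w(k)\|^2_{W_{\theta^*}}\Big).$$

*Proof.* Let $\Delta(k)$ be the minimum in (20). Then (8) holds, so Lemma 4 and the proofs of Theorem 1(a) and (b) apply with $\xi=\sqrt{2\Delta}$. Strong convexity of (20) gives

$$\Delta(k)+L_E^2\|\theta^*-\theta(k+1)\|^2\le L_E^2\|\theta^*-\theta(k)\|^2+\|w(k)\|^2_{W_{\theta^*}} .$$

Summing over $k$ and using (10) proves the claim. $\square$

## 7 Conclusion

For stable linear systems with compact convex constraints, one controller can compete with the robust designs for all tolerable disturbance sets, while remaining ISS and nominally near-optimal. Not knowing the set costs only a finite total squared violation up to dimension four, and in any dimension when there is a margin. From dimension six on, the worst-case cost without a margin is of exact order $T^{(n-5)/(n-1)}$.

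Three questions remain open. The first is whether the price is finite in dimension five. The second is whether Theorem 2 can be achieved efficiently. The third is whether the closed-loop cost under persistent disturbances can also match that of the best robust design.

## References

1. J. Köhler, M. N. Zeilinger. A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.
2. J. B. Rawlings, D. Q. Mayne, M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill, 2017.
3. D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.
4. M. N. Zeilinger, M. Morari, C. N. Jones. Soft constrained model predictive control with robust stability guarantees. *IEEE Trans. Automat. Control* 59, 2014.
5. M. Bujarbaruah, A. Shetty, K. Poolla, F. Borrelli. Learning robustness with bounded failure: An iterative MPC approach. *IFAC World Congress*, 2020.
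6. Y. Gao, S. Yan, J. Zhou, M. Cannon, A. Abate, K. H. Johansson. Learning-based rigid tube model predictive control. *L4DC*, 2024.
7. F. Gruber, M. Althoff. Scalable robust safety filter with unknown disturbance set. *IEEE Trans. Automat. Control* 68, 2023.
8. Y. Li, S. Das, N. Li. Online optimal control with affine constraints. *AAAI*, 2021.
9. X. Liu, Z. Yang, L. Ying. Online nonstochastic control with adversarial and static constraints. arXiv:2302.02426.
10. D. Ho, H. M. Le, J. C. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055.
11. I. Doron-Arad, I. Mehalel, E. Mossel. Online realizable regression and applications for ReLU networks. *COLT*, 2026. arXiv:2602.19172.
12. S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4, 2012.
13. P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
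14. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
15. D. P. Bertsekas. Infinite time reachability of state-space regions by using feedback control. *IEEE Trans. Automat. Control* 17, 1972.
16. E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
17. K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
18. M. E. Villanueva, M. A. Müller, B. Houska. Configuration-constrained tube MPC. *Automatica* 163, 2024.
19. K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *J. Mach. Learn. Res.* 7, 2006.

## Appendix A: Nonlinear systems and nonconvex constraints

Without convexity, the price is still sublinear, but its exponent is larger. This appendix concerns constraint violation only.

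**Assumption 2** (Contraction). The system is $x(k+1)=f(x(k),u(k))+w(k)$ with $f$ continuous, and $\|f(x,u)-f(x',u)\|\le\rho\|x-x'\|$ for all $x,x'$ and all $u\in\mathbb U$, where $\rho<1$. The sets $\mathbb U$ and $\mathbb X\subseteq R\mathbb B$ are compact.

For a set $W\ni0$, let $\mathcal K(W)$ be the largest set $K\subseteq\mathbb X$ such that each $x\in K$ admits $u\in\mathbb U$ with $f(x,u)+W\subseteq K$. It is compact, since its closure has the same property, and it shrinks as $W$ grows. It is nonempty exactly when some causal controller keeps the constraints, from some initial state, for all disturbances in $W$. In that case $W\subseteq2R\mathbb B$.

The controller again runs in stages. The set $W(k)$ consists of $0$ and the disturbances observed so far in the current stage. If a new disturbance would make $\mathcal K$ empty, a new stage begins with $W(k+1)=\{0\}$. The controller takes a point $\bar x(k)\in K(k):=\mathcal K(W(k))$ nearest to $x(k)$. It then applies any input with $f(\bar x(k),u(k))+W(k)\subseteq K(k)$.

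**Theorem 5.** Let $n\ge3$.

(a) Let Assumption 2 hold, and let $\mathbb W\ni0$ satisfy $\mathcal K(\mathbb W)\ne\emptyset$. If $m$ of the disturbances $w(0),\dots,w(T-1)$ lie outside $\mathbb W$, then

$$\sum_{k=0}^T\|x(k)\|_{\mathbb X}^2\le\frac{\|x_0\|^2_{\mathcal K(\{0\})}}{1-\rho}+\frac{C_nR^2(m+1)^{2/n}T^{1-2/n}+2\sum_{k<T}\|w(k)\|_{\mathbb W}^2}{(1-\rho)^2}.$$

(b) For each $T\ge2$, there is a system satisfying Assumption 2 with $\rho=1/40$ and $R=10$ that has the following property. For every causal controller started at $x_0=0\in\mathbb X$, some disturbance sequence in a set $\mathbb W\ni0$ with $\mathcal K(\mathbb W)=\mathbb X$ gives

$$\sum_{k=0}^T\|x(k)\|_{\mathbb X}^2\ge\lfloor T/2\rfloor^{1-2/n}/6400 .$$

*Proof.* **Part I (upper bound).** Consider a step $k$ at which the stage continues. Let $\tilde w\in W(k)$ be nearest to $w(k)$, and put $y(k)=f(\bar x(k),u(k))+\tilde w\in K(k)$. Then (7) holds with

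$$\xi(k)=\|w(k)\|_{W(k)}+\|y(k)\|_{K(k+1)} .$$

For two such steps $j<k$ in one stage, we have $w(j)\in W(k)$ and $y(k)\in K(j+1)$. Hence

$$\|w(k)-w(j)\|\ge\|w(k)\|_{W(k)},\qquad\|y(k)-y(j)\|\ge\|y(j)\|_{K(j+1)} .$$

All these points lie in $2R\mathbb B$, and both summands of $\xi$ are at most $2R$. By a volume comparison, each summand is at least $\varepsilon$ for at most $(6R/\varepsilon)^n$ steps of the stage. Its $l$-th largest value is therefore at most $6Rl^{-1/n}$.

At the step that ends a stage, $f(\bar x(k),u(k))\in\mathcal K(\{0\})$. So (7) holds with $\xi(k)=\|w(k)\|\le2R+\|w(k)\|_{\mathbb W}$.

A stage with $T_i$ steps thus contributes at most $C_nR^2T_i^{1-2/n}$ to $\sum\xi(k)^2$, plus twice its sum of $\|w(k)\|^2_{\mathbb W}$. A stage can end only if it contains a disturbance outside $\mathbb W$, so there are at most $m+1$ stages. Hölder's inequality and (10) give (a).

**Part II (lower bound).** Let $G=\lfloor T/2\rfloor$ and $\varepsilon=G^{-1/n}/80$, and fix a unit vector $\nu$. Take

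$$f(x,u)=x/40+u,\qquad\mathbb U=\{\nu,-\nu\},\qquad\mathbb X=\{x\in10\mathbb B:\|x-6\nu\|\ge\varepsilon\}.$$

By a volume comparison, $\mathbb B$ contains points $y_1,\dots,y_G$ with mutual distances at least $80\varepsilon$.

For each $i$, use a disturbance in $3\mathbb B$ to move the state to $y_i$, and let $u_i$ be the controller's response. Then apply $w_i=6\nu-f(y_i,u_i)$. This moves the state to $6\nu$ and causes a violation of $\varepsilon$. The total squared violation is at least $G\varepsilon^2$, as claimed.

It remains to show that $\mathbb W=3\mathbb B\cup\{w_1,\dots,w_G\}$ satisfies $\mathcal K(\mathbb W)=\mathbb X$. For $x\in\mathbb X$, at most one index $i$ has $\|x-y_i\|<40\varepsilon$. Choose $u=-u_i$ if this index exists, and any $u\in\mathbb U$ otherwise. Then

$$\varepsilon\le\|f(x,u)-f(y_j,u_j)\|\le\tfrac52\qquad\text{for all }j,$$

so $f(x,u)+w_j\in\mathbb X$. Finally, $f(x,u)+3\mathbb B\subseteq\frac{17}4\mathbb B\subseteq\mathbb X$. $\square$
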